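# The Learnability of Optimality Theory Below the Quadratic Bound: A Matrix Algorithm for Rankings with Few Tiers

Claude

*Autonomous unpublished manuscript*

A learner of an Optimality-Theoretic grammar must discover how a language ranks $N$ given constraints (Prince & Smolensky 1993). Tesar & Smolensky (1993; henceforth 'T&S') proved that Constraint Demotion ('CD') needs at most $N(N-1)/2$ informative examples to do so (their Theorem (30)). Their argument gives $N(D-1)$ when the target hierarchy has $D$ strata. That refinement is of no help when the data determine most of the ranking, since $D$ is then of order $N$.

Published bounds for efficient learners have remained quadratic. This is true of the promotion–demotion learners of Magri (2012), and of the closely related problem of learning decision lists (see Balcan, Blum, Fine & Mansour 2012: §6). A majority vote of all consistent rankings errs at most $\log_2 N!$ times (Littlestone 1988), but no polynomial-time implementation is known. Efficient near-linear bounds are known when every datum sets *one* constraint against *one* other (Goldman, Rivest & Schapire 1993; Hazan, Kale & Shalev-Shwartz 2012). Such data lack the characteristic difficulty of Optimality Theory, which is that a datum need not reveal which constraint decided it.

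Here we replace strata by coarser units, called *tiers*. Constraints in one tier may be crucially ranked with respect to each other. We ask only that a conflict inside the tier that decides a datum involve at most three constraints. Any number of constraints from lower tiers may take part in the datum.

There are three results.

- **Any ranking, any order of presentation.** If $B$ tiers suffice, a deterministic polynomial-time learner, which is not told $B$, needs $O(NB\log^3(2+N/B))$ informative examples. One can always take $B\le D$, and the bound is always $O(N^2)$. There are data with $B=1$ on which CD needs all $N(N-1)/2$ examples.
- **A random ranking, any order of presentation.** Fix any pool of $M$ comparisons, each involving any number of constraints, and then draw the ranking uniformly. The same learner needs $O(NM^{1/4}\log^4N)$ informative examples in expectation, even if an adversary who knows the ranking selects the data from the pool. This is about $N^{3/2}$ for $M=N^2$, and polynomially below $N^2$ for $M\le N^{4-\delta}$ with fixed $\delta>0$.
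- **A random ranking, a fixed order of presentation.** Suppose each comparison involves at most a constant number $K$ of constraints, and the sequence is fixed before the ranking is drawn. Then an extension of the learner needs $O_K(N^{2-1/K^2})$ informative examples in expectation, with no restriction on the size of the pool.

We do not lower the exponent for unrestricted worst-case data. Also, the learner's hypothesis is a matrix which compares candidates, rather than a hierarchy.

Tiers are defined in §1 and the algorithm in §2. The main theorem is proved in §3. Its consequences are drawn in §4, with one proof deferred to the Appendix.

## 1. The Learning Problem and the Tiers of a Ranking

### 1.1 Data and Errors

As in T&S, the learner knows the constraints ($N\ge2$) and can assess the marks of any candidate.

**(1) Def.** Two candidates for one input determine a *comparison* $(U,V)$. Here $U$ is the set of constraints assessing fewer marks to the first candidate, and $V$ is the set assessing fewer to the second. Members of $U\cup V$ are *active*. Under a total ranking, the side containing the highest active constraint wins.

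A comparison with an empty side has the same outcome under every ranking, so we assume both sides are nonempty.

**(2) Def.** A *datum* $(W,L)$ is a comparison whose winning side $W$ has been identified. It is *consistent* with a ranking if its highest active constraint lies in $W$.

Thus $W$ consists of the constraints assessing the loser's uncancelled marks, and $L$ of those assessing the winner's.

**(3) Def.** The learner is shown a comparison, states which side it prefers, if either, and is then told the winner. The datum is *informative*, or an *error*, unless the learner strictly preferred the winner.

A stratified hierarchy *accounts for* $(W,L)$ if some member of $W$ lies strictly above all of $L$. On-line CD begins with one stratum. It errs when its hierarchy fails to account for a datum, and it then demotes the offending members of $L$ to just below the highest member of $W$. We will use the following form of T&S's theorem.

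**(4) Prop. (T&S).** If a hierarchy with $D$ strata accounts for all the data, On-line CD makes at most $N(D-1)$ errors.

Indeed, by induction no constraint is ever demoted below its stratum in that hierarchy, and each error demotes some constraint.

### 1.2 Tiers

**(5) Def.** A *tiering* of a total ranking cuts it into consecutive intervals, its *tiers*. The *deciding tier* of a datum is the highest tier containing an active constraint. The tiering *suits* the datum if the datum is consistent with the ranking and its deciding tier contains either

a. no member of $L$, or

b. at most three active constraints.

Consider the CV language $L_1$ of T&S:

$$\text{ONS}\gg-\text{COD}\gg\text{FILL}^{\rm Nuc}\gg\text{PARSE}\gg\text{FILL}^{\rm Ons}.$$

**(6) Data for $L_1$ from the input /VCVC/**

| $W$ | $L$ |
|---|---|
| ONS, −COD | PARSE, FILL$^{\rm Ons}$ |
| PARSE | FILL$^{\rm Ons}$ |
| FILL$^{\rm Nuc}$ | FILL$^{\rm Ons}$ |

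These data require three strata. Two tiers suit them, with the cut just above PARSE, because (5b) allows the second datum to be decided inside the lower tier.

**(7) Prop.** (a) If a hierarchy with $D$ strata accounts for the data, then a tiering with $D$ tiers suits them. (b) A tiering that suits a datum still suits it after further cuts are made.

*Proof.* For (a), order each stratum arbitrarily and take the strata as tiers. Every datum then satisfies (5a). For (b), the new deciding tier is a subset of the old one. ∎

The two counts can be very far apart.

**(8) Prop.** For every ranking there is a sequence of data, suited by a single tier, on which On-line CD makes $N(N-1)/2$ errors.

*Proof.* Let the ranking be $C_1\gg\dots\gg C_N$. Present $(\{C_i\},\{C_j\})$ for all $i<j$, in lexicographic order. When the data with first index $i$ begin, $C_i,\dots,C_N$ share a stratum. Each of these data is an error and moves $C_j$ down one stratum. ∎

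## 2. The Matrix Demotion (MD) Algorithm

Each constraint receives two coordinates: one for when it supports the candidate being scored, and one for when it opposes it. For a comparison $(U,V)$, put

$$z(U,V)=(\mathbf 1_U;\mathbf 1_V)\in\{0,1\}^{2N}.$$

The learner holds a positive definite $2N\times2N$ matrix $Y$. It gives the side $U$ the score

$$s(U,V)=z(U,V)^{\mathsf T}\,Y^{-1}z(U,V),$$

and prefers the side with the higher score.

### 2.1 An Example: Two CV Constraints

Keep only PARSE and FILL$^{\rm Ons}$, and take the second datum of (6). The winner's vector is $x=(1,0;0,1)$ and the loser's is $y=(0,1;1,0)$. Initially $Y=I$, both scores are 2, and the datum is an error. For small numbers $\eta<\eta'$, the learner changes $Y$ to

$$I-\tfrac{\eta}{2}xx^{\mathsf T}+\tfrac{\eta'}{2}yy^{\mathsf T}.$$

The winner now scores $2/(1-\eta)$ and the loser $2/(1+\eta')$. One direction has been demoted, and another has been promoted by slightly less.

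### 2.2 General Statement of the MD Algorithm

**(9) Core MD**

*Given:* an integer $h\ge0$. Put $H=h+2$, $\eta=1/(10H)$ and $\eta'=\eta(1+2\eta)$.

a. Set $Y=I$.

On each datum $(W,L)$ with $s(W,L)\le s(L,W)$:

b. Set $x=z(W,L)$ and $y=z(L,W)$.

c. Let $\tau$ be the integer power of 2 with $s(L,W)\le\tau<2s(L,W)$.

d. Replace $Y$ by $\;Y-\dfrac{\eta}{\tau}xx^{\mathsf T}+\dfrac{\eta'}{\tau}yy^{\mathsf T}$.

Core MD is designed for tiers of at most $2^h$ constraints. The full algorithm tries successively smaller tiers.

**(10) MD**

Let $n=\lceil\log_2N\rceil$. For $i=0,1,\dots,n$, stage $i$ runs Core MD afresh with $h=n-i$. A stage $i<n$ ends as soon as its errors exceed $3600\,N2^i(n-i+2)^3$. Stage $n$ never ends.

### 2.3 Informal Analysis of the Algorithm

Every error multiplies $\det Y$ by at least a fixed factor greater than 1. The target ranking will be encoded as a positive definite matrix $X$, and an error on a suited datum cannot increase $\operatorname{tr}(XY)$. A bounded trace bounds the determinant, and hence the number of errors.

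The resulting bound depends on the logarithm of the range of eigenvalues of $X$. That range has to grow geometrically from tier to tier. The ranking *within* a tier, however, is stored in off-diagonal entries of moderate size. This is the source of the saving.

Several ingredients are borrowed. Encoding domination by geometrically spaced weights is standard in Optimality Theory. Hazan, Kale & Shalev-Shwartz (2012) represent a linear order by semidefinite matrices with logarithmic diagonal, and the recursive halving in (12) follows that idea. Log-determinant potentials are used in online learning by Davis et al. (2007) and Christiano (2014). What we add is an encoding of each tier whose margin is proportional to the scores themselves. This lets the tiers be stacked in one matrix and learned together, without knowing where they begin or which one decides a datum.

## 3. Analysis

Write $A\preceq A'$ when $A'-A$ is positive semidefinite. In (11)–(14), the parameters are those of (9).

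### 3.1 Progress on an Error

**(11) Lemma.** Let an update take a positive definite $Y$ to $Y'$. Then

$$(1-\eta)Y\preceq Y'\preceq(1+\eta')Y\qquad\text{and}\qquad\det Y'\ge e^{\eta^2/3}\det Y.$$

In particular, $Y'$ is positive definite.

*Proof.* Put $\tilde x=Y^{-1/2}x/\sqrt\tau$ and $\tilde y=Y^{-1/2}y/\sqrt\tau$, with squared lengths $p$ and $q$. The error condition and the choice of $\tau$ give $p\le q$ and $\frac12<q\le1$. We have

$$Y^{-1/2}Y'Y^{-1/2}=I-\eta\tilde x\tilde x^{\mathsf T}+\eta'\tilde y\tilde y^{\mathsf T},$$

which proves the first claim. The determinant of this matrix is

$$(1-\eta p)(1+\eta'q)+\eta\eta'(\tilde x\cdot\tilde y)^2\;\ge\;(1-\eta q)(1+\eta'q)\;\ge\;1+q(\eta'-\eta-\eta\eta').$$

The last expression equals $1+q\eta^2(1-2\eta)$. Since $\eta\le1/20$, it is at least $1+0.45\eta^2\ge e^{\eta^2/3}$. ∎

### 3.2 The Target Matrix

Fix a tier $T$ and a comparison $(U,V)$. Let $u=|U\cap T|$ and $v=|V\cap T|$. Among the pairs in $(U\cap T)\times(V\cap T)$, let $\sigma$ be the number whose first member dominates the second, minus the number whose second member dominates the first.

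**(12) Lemma.** If $|T|\le2^h$, there is a symmetric matrix $G_T$ with the following properties. It is supported on the coordinates of $T$, is at least the identity on those coordinates, and has trace at most $2H|T|$. For every comparison, the quantity $g(U,V)=z(U,V)^{\mathsf T}G_T\,z(U,V)$ satisfies

a. $g(U,V)-g(V,U)=2(u^2-v^2+2\sigma)$;

b. $4(u+v)\le g(U,V)+g(V,U)\le2H(u^2+v^2)$.

*Proof.* Split $T$ as evenly as possible into an upper part and a lower part. Repeat within each part until only single constraints remain. This takes at most $h$ rounds. Write a split as $(P,Q)$, with $P$ the upper part. Any two members of $T$ are separated by exactly one split.

For $z=(\alpha;\beta)\in\mathbb R^{2N}$, write $\alpha(P)=\sum_{c\in P}\alpha_c$, and similarly for $\beta$. Define $G_T$ by

$$z^{\mathsf T}G_Tz=\sum_{c\in T}(\alpha_c^2+\beta_c^2)+2\alpha(T)^2+\sum_{(P,Q)}\Big[\big(\alpha(P)+\beta(Q)\big)^2+\big(\beta(P)-\alpha(Q)\big)^2\Big].$$

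The first sum supplies the identity, and all other terms are squares. The two diagonal entries of a constraint are at most $h+3$ and $h+1$, which gives the trace bound.

Now take $z=z(U,V)$. Exchanging $U$ and $V$ exchanges $\alpha$ and $\beta$. A split therefore contributes

$$4\alpha(P)\beta(Q)-4\beta(P)\alpha(Q)$$

to the difference in (a). These contributions sum to $4\sigma$. The term $2\alpha(T)^2$ contributes $2(u^2-v^2)$, and the first sum cancels. This proves (a).

To the sum in (b), the first two terms contribute $2(u+v)+2(u^2+v^2)$, which lies between $4(u+v)$ and $4(u^2+v^2)$. A split contributes

$$2\big(\alpha(P)^2+\alpha(Q)^2+\beta(P)^2+\beta(Q)^2\big).$$

The parts formed in one round are disjoint, so each round contributes at most $2(u^2+v^2)$. This proves (b). ∎

**(13) Lemma.** Take a tiering with $b$ tiers, each of size at most $2^h$, and put $\Lambda=1+10H^24^h$. There is a matrix $X\succeq\Lambda^{-(b-1)}I$ with $\operatorname{tr}X\le2HN$ such that every suited datum satisfies

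$$x^{\mathsf T}Xx\ge(1+2\eta)\,y^{\mathsf T}Xy,\qquad\text{where }x=z(W,L),\ y=z(L,W).$$

*Proof.* Number the tiers $T_1,\dots,T_b$ from the top, and set

$$X=\sum_{j=1}^b\Lambda^{-(j-1)}G_{T_j}.$$

The eigenvalue and trace bounds follow from (12). Let $d_j$ and $t_j$ be the difference and the sum of $x^{\mathsf T}G_{T_j}x$ and $y^{\mathsf T}G_{T_j}y$. Both vanish for tiers above the deciding one.

In the deciding tier, with $(U,V)=(W,L)$, we claim that

$$u^2-v^2+2\sigma\ge\tfrac15(u^2+v^2).$$

This is immediate if $v=0$. Otherwise the tier has at most three active constraints, and the highest is in $W$. Listing them in ranking order leaves four cases:

| pattern | $\sigma$ | $u^2-v^2+2\sigma$ | $u^2+v^2$ |
|---|---|---|---|
| WL | 1 | 2 | 2 |
| WLL | 2 | 1 | 5 |
| WLW | 0 | 3 | 5 |
| WWL | 2 | 7 | 5 |

So the claim holds. By (12), the deciding tier has $d_j\ge t_j/(5H)=2\eta t_j$ and $t_j\ge4$. Hence $d_j-\eta t_j\ge4\eta$.

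Each lower tier has $d_j-\eta t_j\ge-2t_j\ge-4H4^h$. Relative to the weight of the deciding tier, the lower weights sum to at most $1/(\Lambda-1)$. Since $4H4^h/(\Lambda-1)=4\eta$, we obtain

$$\sum_j\Lambda^{-(j-1)}(d_j-\eta t_j)\ge0.$$

This says that $(1-\eta)\,x^{\mathsf T}Xx\ge(1+\eta)\,y^{\mathsf T}Xy$. Finally, $(1+\eta)/(1-\eta)\ge1+2\eta$. ∎

### 3.3 The Number of Errors

The argument also tolerates exceptional data, including data that are simply wrong. Exceptions are counted with repetition.

**(14) Lemma.** Suppose a tiering with $b$ tiers, each of size at most $2^h$, suits all but $E$ of the data presented. Then Core MD makes at most $1800\,NH^3(b+E)$ errors.

*Proof.* Take $X$ from (13), and let $\Phi=\operatorname{tr}(XY)$. Initially $\Phi\le2HN$. An update on a suited datum changes $\Phi$ by

$$\frac{\eta}{\tau}\Big((1+2\eta)\,y^{\mathsf T}Xy-x^{\mathsf T}Xx\Big)\le0.$$

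By (11), any other update multiplies $\Phi$ by at most $1+\eta'$. Applying the arithmetic–geometric mean inequality to the eigenvalues of $X^{1/2}YX^{1/2}$ gives

$$(\det X\,\det Y)^{1/(2N)}\le\frac{\Phi}{2N}\le H(1+\eta')^E.$$

After $m$ errors, (11) and (13) therefore yield

$$\frac{m\eta^2}{3}\le\ln\det Y\le2N\big(\ln H+(b-1)\ln\Lambda+\eta'E\big).$$

Each of $\ln H$, $\ln\Lambda$ and $\eta'$ is at most $3H$. The right side is thus at most $6NH(b+E)$. Substituting $\eta=1/(10H)$ completes the proof. ∎

**(15) Thm.** Suppose some tiering with $B$ tiers suits all but $E$ of the data presented, and put $S=B+E$. Whatever the order of presentation, MD makes

$$O\big(NS\log^3(2+N/S)\big)$$

errors. It is deterministic, needs to know neither $B$ nor $E$, and processes each datum in time polynomial in $N+E$. On any data consistent with a total ranking, it makes $O(N^2)$ errors.

*Proof.* Consider a stage $i$ with $2^i\ge S$. Cut the ranking after every $2^{n-i}$-th constraint. This adds fewer than $2^i$ tiers and leaves all tiers of size at most $2^{n-i}$. By (7b), suited data remain suited. So (14) applies with $b+E\le2^{i+1}$, and the stage makes at most $3600\,N2^i(n-i+2)^3$ errors. It therefore never ends.

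Let $i^*=\lceil\log_2S\rceil$. If $i^*\le n$, the total number of errors is at most

$$\sum_{i\le i^*}\big(3600\,N2^i(n-i+2)^3+1\big)=O\big(N2^{i^*}(n-i^*+2)^3\big),$$

because $\sum_{r\ge0}2^{-r}(1+r)^3$ converges. This is the stated bound.

If $i^*>n$, then $S>N$. The stages before the last make $O(N^2)$ errors in all. In the last stage, (14) applies with $h=0$ and $b=N$. The total is $O(N(N+E))=O(NS)$.

For consistent data we may take $B=N$ and $E=0$, which gives $O(N^2)$.

As for running time, (11) shows that after $m$ updates the eigenvalues of $Y$ lie in $[2^{-m},2^m]$. Each $\tau$ used so far is therefore a power of 2 with exponent $O(m+\log N)$ in absolute value. The entries of $Y$ are then rationals of $O(m+\log N)$ bits. Since $m=O(N^2+NE)$, the scores can be computed exactly in polynomial time. ∎

The same bound covers choosing an output from a finite list of candidates. Scan the list, replacing the current choice whenever the next candidate is strictly preferred to it. If the final choice is sub-optimal, then at some step an optimal candidate failed to be strictly preferred to a sub-optimal one. That pair is an error on which MD can update.

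## 4. Consequences and Extensions

### 4.1 Small Conflicts

**(16) Cor.** If the data are consistent with a ranking and each datum has at most three active constraints, MD makes $O(N\log^3N)$ errors.

This is (15) with $B=1$ and $E=0$. By (8), CD can make $N(N-1)/2$ errors on such data. The corollary is optimal up to logarithmic factors, since the sorting lower bound $\Omega(N\log N)$ already applies with two active constraints (Goldman, Rivest & Schapire 1993; see also Alon, Moran & Moran 2026).

### 4.2 Random Rankings

The constraints and candidate sets are universal, so a set of inputs and candidates determines a *pool* of comparisons that does not depend on the ranking. We now show that, for a fixed pool, a typical ranking needs few tiers. The reason is that the four highest constraints of a comparison are seldom close together.

We allow a bias toward some rankings. Give each constraint a value $\mu_c\in[0,\Delta]$. Draw independent exponential times $\xi_c$ with rates $r_c=e^{\mu_c}$, and rank earlier constraints higher. This is the Plackett–Luce distribution, equivalent to adding independent Gumbel noise to the $\mu_c$. For $\Delta=0$ it is uniform over the $N!$ rankings.

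**(17) Lemma.** Fix a pool of $M\ge1$ comparisons, and put $\Gamma=\Delta+2\ln N$. Let $B$ be the least number of tiers in a tiering of the random ranking that suits all the resulting data. Then

$$\mathbb E[B]\le3+3\,\Gamma^{3/4}M^{1/4}.$$

*Proof.* A cut just below the highest active constraint of a datum makes any tiering suit it. So $B\le M+1$, which settles the case $M<\Gamma$. Otherwise put $\varepsilon=(\Gamma/M)^{1/4}\le1$.

Divide the time interval $(e^{-\Delta}/N,\,N]$ into cells whose endpoints have ratio at most $1+\varepsilon$. At most $1+2\Gamma/\varepsilon$ cells are needed. Let each occupied cell form a tier, and let each constraint outside the interval form a tier by itself. The expected number of constraints outside the interval is at most $1+Ne^{-N}\le2$.

Call a comparison *crowded* if it has at least four active constraints and the four earliest have times within a factor $1+\varepsilon$. Every comparison that is not crowded satisfies (5b).

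Let $r$ be the total rate of the active constraints of a comparison. Their earliest time $\xi$ is exponential with rate $r$. Condition on $\xi$ and on the constraint attaining it. By memorylessness, each other active constraint $c$ falls in $(\xi,(1+\varepsilon)\xi]$ independently, with probability at most $r_c\varepsilon\xi$. A union bound over triples gives

$$\Pr[\text{crowded}]\le\frac{\mathbb E[(r\varepsilon\xi)^3]}{6}=\varepsilon^3,$$

whatever the number of active constraints.

Make one additional cut for each crowded comparison, just below its highest active constraint. By (7b), the result suits the whole pool. Hence

$$\mathbb E[B]\le3+2\Gamma/\varepsilon+M\varepsilon^3=3+3\,\Gamma^{3/4}M^{1/4}.\qquad∎$$

**(18) Thm.** Fix a pool of $M\ge1$ comparisons, and then draw the ranking as above. Let $m^*$ be the largest number of errors MD makes on any sequence of correctly labelled data from the pool. Then

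$$\mathbb E[m^*]=O\big(NM^{1/4}(\Delta+\log N)^{3/4}\log^3N\big).$$

For a uniformly random ranking, $\mathbb E[m^*]=O(NM^{1/4}\log^4N)$.

*Proof.* For each ranking, (15) gives $m^*=O(NB\log^3N)$. Take expectations and apply (17). ∎

For example, fix any pool of $N^2$ comparisons. By Markov's inequality, all but an $O(1/\log N)$ fraction of the rankings are learned with at most $N^{3/2}\log^5N$ errors, in every order of presentation. CD has no such guarantee: the pool used in (8) is smaller than this, and it forces $N(N-1)/2$ errors for every ranking.

### 4.3 Fixed Texts

Theorem (18) gives no saving once $M$ reaches $N^4$. For comparisons of bounded size, the restriction on $M$ can be removed, provided the order of presentation does not depend on the ranking.

**(19) Thm.** For each fixed $K\ge2$ there is a deterministic learner, taking polynomial time per datum, with the following property. Fix any finite or infinite sequence of comparisons, each with at most $K$ active constraints. Then draw a ranking uniformly and let it label the comparisons. The expected number of errors is $O_K(N^{2-1/K^2})$.

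The learner passes a small subpool to MD and uses the labels of that subpool to help predict the remaining comparisons. The proof is in the Appendix.

### 4.4 Limits

Since MD does not hold a hierarchy, its intermediate preferences need not be transitive. Once it makes no errors on a finite pool, Recursive Constraint Demotion applied to its preferences returns the same hierarchy as it does on the true data.

The gains are asymptotic. When $B$ is of order $N$, (15) has the same order as the bound of T&S, with a much larger constant. We leave open whether a polynomial-time learner can achieve $O(N^{2-\delta})$ errors, for some fixed $\delta>0$, on all consistent data.

## Appendix. The Learner for Fixed Texts and Proof of Its Bound

Generate the ranking from independent uniform values $\theta_c\in[0,1]$, with larger values ranked higher. Put

$$\rho=N^{-1/(K^2-2K+2)},\qquad k=\big\lceil8(K+3)\rho^{-2K}\ln(2N+1)\big\rceil.$$

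Call a constraint *high* if $\theta_c\ge\rho$, and *low* otherwise.

Regard a comparison $(U,V)$ as a signed set, with sign $+$ on $U$ and $-$ on $V$. The *label* of any nonempty signed set is the sign of its highest constraint.

### A.1 The Algorithm

The learner keeps a list of distinct comparisons, with their labels, in order of arrival. The following construction is a greedy form of the sunflowers of Erdős & Rado (1960).

**(20) Def.** Let $C$ be a signed set containing both signs. For a listed comparison $e\supsetneq C$, call $e\setminus C$ its *petal*. The *profile* of a petal is the pair $(p,p')$ counting its positive and negative members.

For each profile, form a *flower* as follows. Scan the list, selecting each $e\supsetneq C$ whose petal has that profile and shares no constraint with a petal already selected. Stop if $k$ have been selected. The set $C$ is *ripe* if one of its flowers has $k$ members.

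**(21) Def.** For a ripe $C$, take the first of its flowers to have been completed. Let $q=p/(p+p')$, and let $f$ be the fraction of the flower's members labelled $+$. Set the threshold at $q+\rho^K/4$ if $q\le\frac12$, and at $q-\rho^K/4$ otherwise. The *verdict* on $C$ is $+$ if $f$ exceeds the threshold, and $-$ otherwise.

**(22) The learner.** On a comparison $e=(U,V)$:

a. Suppose $e$ is already listed, or some pair $(a,b)\in U\times V$ lies in no ripe subset of $e$. Then pass $e$ to MD, and list it if it is new.

b. Otherwise choose, for each $(a,b)\in U\times V$, a ripe $C_{ab}\subseteq e$ containing both. The *advice* is $+$ if some $a$ has verdict $+$ on $C_{ab}$ for every $b$. Otherwise the advice is $-$.

Pass $e$ to an instance of On-line CD with $2N$ constraints: the originals, and a copy of each. A copy is active exactly when its original is, and it prefers the advised side.

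c. If that instance ever exceeds $2N(N+1)$ errors, replace it permanently by a fresh On-line CD on the original constraints.

The list, the flowers and the choice between (a) and (b) depend only on the unlabelled sequence. They are therefore independent of the ranking. The list has at most $(2N+1)^K$ members, so the time per datum is polynomial.

### A.2 Proof of the Bound

**(23) Lemma.** The list never has more than $N^2(2+2K^3k)^{K-2}$ members.

*Proof.* Charge each listed comparison to a signed pair which, on its arrival, lay in no ripe subset of it. Fix one of the fewer than $N^2$ signed pairs. Let $g_j$ be the largest number of comparisons charged to this pair that contain a common signed set $C$ of size $K-j$, where $C$ includes the pair. Clearly $g_0\le1$.

For $j>0$, consider the last such comparison containing $C$. When it arrived, $C$ was not ripe. The selected petals of its fewer than $K^2$ flowers then contained at most $K^3k$ constraints in all. No scan had stopped early, so every listed proper superset of $C$ contained one of these constraints, with one of two signs.

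Allowing also for $C$ itself and for the last comparison gives $g_j\le2+2K^3k\,g_{j-1}$. Hence $g_{K-2}\le(2+2K^3k)^{K-2}$. ∎

**(24) Lemma.** With probability at least $1-N^{-3}$, the advice is correct on every comparison in case (22b) that has a high active constraint.

*Proof.* Fix a set $C$ that eventually becomes ripe, and condition on the values of its constraints. Let $\theta$ be the largest of these values, and put $s=\theta^{p+p'}$ for the flower used in (21).

The petals are disjoint, so the labels of the flower's members are conditionally independent. With probability $s$, a petal lies entirely below $\theta$, and its comparison has the label of $C$. Otherwise the petal supplies the highest constraint, which is positive with probability $q$. The mean of $f$ is therefore

$$q+s(1-q)\ \text{ if }C\text{ has label }+,\qquad q-sq\ \text{ if }C\text{ has label }-.$$

If $\theta\ge\rho$, then $s\ge\rho^K$. In that case the verdict is correct whenever $f$ differs from its mean by less than $\rho^K/4$. By Hoeffding's inequality, this fails with probability at most

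$$2\exp(-k\rho^{2K}/8)\le2(2N+1)^{-K-3}.$$

There are at most $(2N+1)^K$ sets $C$. So with probability at least $1-N^{-3}$, all verdicts on sets containing a high constraint are correct.

Assume this event, and let the highest constraint of $e$ be high. If it is $a\in U$, then every $C_{ab}$ has verdict $+$, and the advice is $+$. If it is $b\in V$, then $C_{ab}$ has verdict $-$ for every $a$, and the advice is $-$. ∎

*Proof of (19).* The comparisons passed to MD form a pool that is independent of the ranking. By (18) and (23), the expected number of errors on them is at most

$$N^{3/2}\rho^{-K(K-2)/2}\cdot O_K\big((\log N)^{K+4}\big)=N^2\rho\cdot O_K\big((\log N)^{K+4}\big).$$

For the other comparisons, assume the event of (24), and let $Z$ be the number of low constraints. Form a hierarchy of the $2N$ constraints as follows:

- the top stratum holds the copies of the high constraints;
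- the low originals follow, one per stratum, in their true order;
- the bottom stratum holds everything else.

If a datum has a high active constraint, the advice is correct, so the top stratum accounts for it. If it has none, no member of the top stratum is active, and its highest original accounts for it.

This hierarchy has at most $Z+2$ strata. By (4), CD makes at most $2N(Z+1)$ errors, and step (22c) is never taken. Outside the event of (24), step (22c) limits the errors on these comparisons to $O(N^2)$. Since $\mathbb E[Z]=\rho N$, their expected number is $O(N^2\rho+N)$.

The total expectation is thus $N^{2-1/(K^2-2K+2)}$ times a power of $\log N$. As $K^2-2K+2<K^2$, this is $O_K(N^{2-1/K^2})$. ∎
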